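\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}

\title{The optimal base in the $L_2$--$L_p$ comparison\\ for Rademacher chaos when $7/4\le p\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every $d$-homogeneous Walsh polynomial $h$ on the Hamming cube satisfies $\|h\|_2\le(2/p)^{d/2}\|h\|_p$ for $7/4\le p\le2$, and that the base $\sqrt{2/p}$ is optimal. In this range, this solves the problem of the exponential growth of the best constants raised by Ivanisvili and Tkocz. It follows that $\|h\|_2\le1.596^d\|h\|_1$, which improves the bound $e^{d/2}$ given by complex hypercontractivity, although it does not reach the conjectured $2^{d/2}$. The main tool is a sharp bilinear inequality, valid for the same $p$, for the values of two multilinear polynomials on a product of ellipses.
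\end{abstract}

\section{Introduction}

This note concerns Khintchine's inequality for Rademacher chaoses of arbitrary order. The best constant comparing the $L_2$ and $L_p$ norms of a chaos grows exponentially with the order. For $p>2$ the optimal base is $\sqrt{p-1}$, by the work of Bonami \cite{Bonami} and Larsson-Cohn \cite{LarssonCohn}. To our knowledge, the optimal base on the cube has not been determined for any $p<2$.

The first result determines it for $7/4\le p<2$. The second result improves the known comparison between any two moments of order at most $2$, including the $L_2$--$L_1$ bound for chaoses recalled by Ivanisvili and Xie \cite[Section~1.2]{IvanisviliXie}. Both come from the third result, a bilinear hypercontractive inequality on the cube.

The statements and their background occupy the rest of the introduction. Section~\ref{proofs} contains the proofs. No computer verification is used.

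\subsection{The optimal base for Rademacher chaos}

Let $f=\sum_S\widehat f(S)\prod_{j\in S}x_j$ be a complex-valued function on $\{-1,1\}^n$. We use the same formula to define $f$ on $\C^n$. Norms $\|f\|_p$ are taken with respect to the uniform probability measure on the cube, and $f^{=d}$ denotes the sum of the terms with $|S|=d$. A Rademacher chaos of order $d$ is a function $h$ with $h=h^{=d}$. For $0<p\le 2$ put
\[
C_{p,d}:=\sup\Bigl\{\frac{\|h\|_2}{\|h\|_p}:\ n\ge d,\ h=h^{=d}\ne0\Bigr\},
\qquad
\mathcal B(p):=\sup_{d\ge1}C_{p,d}^{1/d}.
\]

The constants $C_{p,1}$ were found by Szarek \cite{Szarek} for $p=1$ and by Haagerup \cite{Haagerup} in general. For arbitrary $d$, real hypercontractivity gives $\mathcal B(p)\le e^{2/p-1}$; see \cite[Theorem~9.22]{ODonnell}. Using the complex hypercontractivity of Beckner \cite{Beckner} and Weissler \cite{Weissler79}, Ivanisvili and Tkocz \cite{IvanisviliTkocz} proved that every chaos of order $d$ satisfies
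\begin{equation}\label{eq:IT}
\|h\|_q\le e^{(1/p-1/q)d}\|h\|_p,\qquad 1\le p\le q\le2,
\end{equation}
so that $\mathcal B(p)\le e^{1/p-1/2}$. They left open the problem of finding the sharp constants, even asymptotically as $d\to\infty$.

\begin{theorem}\label{base}
Let $7/4\le p\le2$. Every $f:\{-1,1\}^n\to\C$ of degree at most $d$ satisfies
\begin{equation}\label{eq:main}
\|f^{=d}\|_2\le\Bigl(\frac2p\Bigr)^{d/2}\|f\|_p .
\end{equation}
Moreover, with an absolute constant $c_0>0$,
\[
c_0\,d^{\frac14-\frac1{2p}}\Bigl(\frac2p\Bigr)^{d/2}\le C_{p,d}\le\Bigl(\frac2p\Bigr)^{d/2}
\qquad\text{for all } d\ge1 .
\]
In particular, $\mathcal B(p)=\sqrt{2/p}$.
\end{theorem}

The two bounds differ by a factor $O(d^{1/28})$, and the lower bound holds with real coefficients.

The base $\sqrt{2/p}$ is familiar from analytic polynomials on the torus $\T^n$. There the upper bound is due to Bayart \cite{Bayart}, using a theorem of Weissler \cite{Weissler80}, and optimality follows from an example of Kwapie\'n published in \cite{DefantMastylo}. The polynomial correction was recently found in \cite{PRT}. Our lower bound is an adaptation of Kwapie\'n's example. The new part is the upper bound: in the stated range, real signs have the same base as Steinhaus variables.

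\subsection{The $L_2$--$L_1$ comparison}

The example $\prod_{j\le d}(x_{2j-1}+x_{2j})$ gives $\mathcal B(1)\ge\sqrt2$, and equality is conjectured \cite{IvanisviliTkocz}. For $d=1$ the conjecture is Szarek's inequality, and for $d=2$ it is the scalar case of a conjecture of Pe\l czy\'nski; see \cite{Oleszkiewicz}. Homogeneity is needed: for general polynomials of degree $d$ the base is at least $\sqrt3$ \cite{IvanisviliXie}. The best published bound for chaoses that we know of is $\mathcal B(1)\le\sqrt e=1.6487\ldots$, from \eqref{eq:IT}.

\begin{theorem}\label{Lone}
Let $0<p<q\le2$ and $r=\max\{p,7/4\}$. Every Rademacher chaos $h$ of order $d$ satisfies
\[
\|h\|_q\le e^{\lambda(1/p-1/q)d}\|h\|_p,
\qquad \lambda=\frac{r}{2-r}\log\frac2r<1 .
\]
In particular,
\[
\|h\|_2\le\Bigl(\frac87\Bigr)^{7d/2}\|h\|_1\le1.596^{\,d}\,\|h\|_1 .
\]
\end{theorem}

Thus \eqref{eq:IT} is off by an exponential factor whenever $p<q$. We do not determine $\mathcal B(p)$ for $p<7/4$. Remark~\ref{rem:limit} explains why the argument stops before $p=1$.

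\subsection{A bilinear hypercontractive inequality}

For $w=e^{it}\in\T$ set
\begin{equation}\label{eq:c}
c(w):=\sqrt{2/p}\,\bigl(\cos t+i(p-1)\sin t\bigr),
\end{equation}
and apply $c$ coordinatewise to points of $\T^n$. For $p<2$ the ellipse $c(\T)$ has major semiaxis greater than $1$.

\begin{theorem}\label{bilinear}
Let $7/4\le p\le2$, and let $w$ be uniform on $\T^n$. For all $f,g:\{-1,1\}^n\to\C$,
\[
\E\,\bigl|f(c(w))\,g(c(iw))\bigr|\le\|f\|_p\|g\|_p .
\]
\end{theorem}

Constant functions give equality. Inequalities of this kind for several functions of correlated Gaussian vectors were studied by Ivanisvili and Kalantzopoulos \cite{IK}. Complex Gaussian inputs with elliptic covariance are also used by Galatan \cite{Galatan}, for the opposite extremal problem on Wiener chaos. On the cube we need a two-point inequality, and its proof takes up most of the paper.

To pass from Theorem~\ref{bilinear} to Theorem~\ref{base}, we rotate all coordinates of $w$ by the same $\zeta\in\T$ and continue analytically in $\zeta$. Using the degree through an auxiliary complex variable in this way is in the spirit of \cite{EI}. The same argument gives the following variant of Bonami's inequality $\|T_{\sqrt{p-1}}f\|_2\le\|f\|_p$, where $T_zf=\sum_jz^jf^{=j}$.

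\begin{theorem}\label{averaged}
Let $7/4\le p\le2$. Every $f:\{-1,1\}^n\to\C$ satisfies
\[
\|T_{\sqrt{p/2}}f\|_2^2\le\frac1{2\pi}\int_0^{2\pi}\|T_{e^{it}}f\|_p^2\,dt ,
\]
and $\sqrt{p/2}$ cannot be replaced by a larger number.
\end{theorem}

\section{Proofs}\label{proofs}

For $p=2$ everything follows from Parseval's identity and the Cauchy--Schwarz inequality. Except in the proof of Theorem~\ref{Lone} and in Remark~\ref{rem:limit}, we assume $7/4\le p<2$. We write
\[
s=\frac p2,\qquad \delta=1-s,\qquad k=p-1=1-2\delta,\qquad m=\frac\delta s,\qquad p'=\frac pk .
\]
Then $0<\delta\le\frac18$, $m\le\frac17$, $1+m=1/s$, $1-m=k/s$, and
\begin{equation}\label{eq:c2}
c(w)=\sqrt s\,(w+m\bar w).
\end{equation}
We first derive the other results from Theorem~\ref{bilinear}.

\subsection{Proof of Theorems~\ref{base} and~\ref{averaged}}

\begin{lemma}[Extraction of leading terms]\label{lem:leading}
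Let $F_\zeta=\sum_{j\ge0}\zeta^jf_j$ be a finite sum, where $f_j:\{-1,1\}^n\to\C$ has degree at most $j$. If $\zeta$ is uniform on $\T$, then
\[
\sum_j s^j\|f_j^{=j}\|_2^2\le\E_\zeta\|F_\zeta\|_p^2 .
\]
\end{lemma}

\begin{proof}
For $w\in\T^n$ define
\[
\Phi_w(\zeta)=\sum_j\zeta^jf_j\bigl(\sqrt s\,(\zeta^{-1}w+m\zeta\bar w)\bigr).
\]
Since $\deg f_j\le j$, this is a polynomial in $\zeta$, and $\Phi_w(0)=\sum_js^{j/2}f_j^{=j}(w)$. By \eqref{eq:c2}, for $|\zeta|=1$ we have
\[
\Phi_w(\zeta)\Phi_w(-i\zeta)=F_\zeta\bigl(c(w/\zeta)\bigr)\,F_{-i\zeta}\bigl(c(iw/\zeta)\bigr).
\]
The average of the left side over $\zeta\in\T$ is $\Phi_w(0)^2$. For fixed $\zeta$, the vector $w/\zeta$ is uniform on $\T^n$ when $w$ is. Orthogonality on $\T^n$, Theorem~\ref{bilinear} and Cauchy--Schwarz now give
\[
\sum_js^j\|f_j^{=j}\|_2^2=\E_w|\Phi_w(0)|^2
\le\E_\zeta\|F_\zeta\|_p\|F_{-i\zeta}\|_p\le\E_\zeta\|F_\zeta\|_p^2 .\qedhere
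\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{base}]
Lemma~\ref{lem:leading} with $F_\zeta=\zeta^df$ is \eqref{eq:main}.

For the lower bound, let $z_j=(x_j+ix_{N+j})/\sqrt{2N}$ for $1\le j\le N$, and put
\[
h_N=d!\,\operatorname{Re}\sum_{j_1<\dots<j_d}z_{j_1}\cdots z_{j_d}.
\]
This is a real chaos of order $d$. The sum $\sum_jz_j$ converges in law to a standard complex Gaussian variable $G$, and each of its moments is bounded in $N$. For $l\ge2$ the sums $\sum_jz_j^l$ have modulus at most $1$ and tend to $0$ in probability; for $l=2$ this uses $\E z_j^2=0$. By Newton's identities, $h_N$ converges to $\operatorname{Re}G^d$ in law and with all absolute moments.

The argument of $G$ is uniform and independent of $|G|$, and $\E|G|^a=\Gamma(1+a/2)$. Since $\|\cos\|_2\ge\|\cos\|_p$ on the circle,
\[
C_{p,d}\ge\frac{\|\operatorname{Re}G^d\|_2}{\|\operatorname{Re}G^d\|_p}
\ge\frac{\sqrt{d!}}{\Gamma(1+pd/2)^{1/p}}
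\ge c_0\,d^{\frac14-\frac1{2p}}\Bigl(\frac2p\Bigr)^{d/2}
\]
by Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{averaged}]
Apply Lemma~\ref{lem:leading} with $f_j=f^{=j}$. For optimality take $f=1+bx_1$ with real $b\to0$. Then
\[
\|T_{e^{it}}f\|_p^2=1+(k\cos^2t+\sin^2t)b^2+O(b^4).
\]
The average over $t$ is $1+sb^2+O(b^4)$, whereas $\|T_\rho f\|_2^2=1+\rho^2b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{Lone}}

Let $h\ne0$. By H\"older's inequality, $\psi(a)=\log\|h\|_{1/a}$ is convex on $(0,\infty)$. Since $1/q\ge1/2$ and $1/p\ge1/r$, Theorem~\ref{base} at the exponent $r$ gives
\[
\frac{\psi(1/q)-\psi(1/p)}{1/p-1/q}\le\frac{\psi(1/2)-\psi(1/r)}{1/r-1/2}
\le\frac{\frac d2\log(2/r)}{1/r-1/2}=\lambda d .
\]
We have $\lambda<1$ because $\log(2/r)<2/r-1$. For $r=7/4$ we get $\lambda=7\log(8/7)$ and $e^{\lambda/2}=1.5957\ldots$\,.\qed

\subsection{Proof of Theorem~\ref{bilinear}}

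From now on $t$ is uniform on $[0,2\pi]$, and $\varepsilon,\sigma$ are independent uniform signs, independent of $t$. We write $c=c(e^{it})=c_1+ic_2$, so that
\begin{equation}\label{eq:c3}
c_1=\frac{\cos t}{\sqrt s},\qquad c_2=\frac{k\sin t}{\sqrt s},\qquad
|c|^2=\frac{k^2}s+4s\delta c_1^2=1+m(1-4s\sin^2t).
\end{equation}

\subsubsection{Reduction to a two-point inequality}

For $A,B\in\C$ define
\[
N_{A,B}(t)=\Bigl(\E_\varepsilon\bigl(\E_\sigma|A+(\varepsilon c_1+i\sigma c_2)B|^{p'}\bigr)^{p/p'}\Bigr)^{1/p}.
\]

\begin{lemma}[Two-point inequality]\label{lem:two}
For all $A,B\in\C$,
\[
\E_tN_{A,B}(t)^2\le\bigl(\E_\varepsilon|A+\varepsilon B|^p\bigr)^{2/p}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{bilinear}, assuming Lemma~\ref{lem:two}]
Let $A,B,A',B'$ be functions on a finite probability space, with norm $\|\cdot\|_p$. We claim that for $w$ uniform on $\T$,
\begin{equation}\label{eq:step}
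\E_w\|A+c(w)B\|_p\,\|A'+c(iw)B'\|_p
\le\bigl(\E_\varepsilon\|A+\varepsilon B\|_p^p\bigr)^{1/p}\bigl(\E_\varepsilon\|A'+\varepsilon B'\|_p^p\bigr)^{1/p}.
\end{equation}
Realize $w$ as $\varepsilon\cos t+i\sigma\sin t$ and put $t'=t+\pi/2$. The two factors on the left become
\[
U=\|A+(\varepsilon c_1(t)+i\sigma c_2(t))B\|_p,\qquad
V=\|A'+(\sigma c_1(t')+i\varepsilon c_2(t'))B'\|_p .
\]
The two signs have exchanged roles in $V$. For fixed $t$, H\"older's inequality and Minkowski's inequality with $p\le p'$ give
\begin{align*}
\E_{\varepsilon,\sigma}UV
&\le\|U\|_{L^p_\varepsilon(L^{p'}_\sigma)}\|V\|_{L^{p'}_\varepsilon(L^p_\sigma)}
\le\|U\|_{L^p_\varepsilon(L^{p'}_\sigma)}\|V\|_{L^p_\sigma(L^{p'}_\varepsilon)}\\
&\le\|N_{A,B}(t)\|_p\,\|N_{A',B'}(t')\|_p .
\end{align*}
By Minkowski's inequality with $p\le2$ and Lemma~\ref{lem:two},
\[
\bigl(\E_t\|N_{A,B}(t)\|_p^2\bigr)^{1/2}
\le\bigl\|(\E_tN_{A,B}(t)^2)^{1/2}\bigr\|_p
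\le\bigl(\E_\varepsilon\|A+\varepsilon B\|_p^p\bigr)^{1/p}.
\]
Cauchy--Schwarz in $t$ proves \eqref{eq:step}.

For $0\le j\le n$ let
\[
J_j=\E\,\|f(c(w_1),\dots,c(w_j),\cdot)\|_p\,\|g(c(iw_1),\dots,c(iw_j),\cdot)\|_p ,
\]
where the norms are over the remaining $n-j$ signs. Both functions are affine in the $j$th coordinate. Applying \eqref{eq:step} conditionally on $w_1,\dots,w_{j-1}$ gives $J_j\le J_{j-1}$. Hence $J_n\le J_0$, which is the theorem.
\end{proof}

\subsubsection{Reduction to real coefficients}

We use Bonami's two-point inequality \cite{Bonami}, \cite[Section~9.3]{ODonnell}: for real $a_0,a_1$,
\begin{equation}\label{eq:Bonami}
\bigl(\E_\varepsilon|a_0+\varepsilon a_1|^r\bigr)^{2/r}\le a_0^2+(r-1)a_1^2\qquad(r\ge2),
\end{equation}
and the reverse inequality holds for $1\le r\le2$.

For $b\in[0,1]$ define the following functions of $t$:
\[
P_\varepsilon=|1+\varepsilon bc|^2,\quad P=P_{+1},\quad Y=(\E_\varepsilon P_\varepsilon^s)^{1/s},\quad
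W=\Bigl(\frac YP\Bigr)^\delta,\quad Z=\frac{2(1-b^2)\sin^2t}{P}.
\]
We discard the null set where $\sin t=0$, so that $P_\varepsilon>0$. Lemma~\ref{lem:two} reduces to two inequalities in the real variable $b$.

\begin{lemma}[Real coefficients]\label{lem:real}
For $0\le b\le1$, we have $(\E_tY)^s\le\E_\varepsilon(1+\varepsilon b)^p$.
\end{lemma}

\begin{lemma}[Variation in the imaginary direction]\label{lem:imag}
For $0\le b\le1$, we have $\E_tW(1+kZ)\le p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}, assuming Lemmas~\ref{lem:real} and~\ref{lem:imag}]
Let $(A,B)\neq(0,0)$. After scaling, and replacing $B$ by $-B$ if needed, we have $|A\pm B|=1\pm b$ with $b\in[0,1]$. Then $|A|^2+|B|^2=1+b^2$ and $\operatorname{Re}\bar AB=b$. Write $|A|^2=1-u$ and $|B|^2=b^2+u$. It follows that
\[
(\operatorname{Im}\bar AB)^2=u(1-b^2-u).
\]
Thus $0\le u\le1-b^2$, and every such $u$ occurs for some pair $(A,B)$.

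Fix $\varepsilon$ and $t$, and let $d_\pm=|A+(\varepsilon c_1\pm ic_2)B|$. Then
\begin{align*}
\tfrac12(d_+^2+d_-^2)&=P_\varepsilon+u(|c|^2-1)=:\Pi(u),\\
d_+^2d_-^2&=\Pi(u)^2-4c_2^2\,u(1-b^2-u)=:\Delta(u).
\end{align*}
Apply \eqref{eq:Bonami} with $a_0=(d_++d_-)/2$, $a_1=(d_+-d_-)/2$ and $r=p'=2+2\delta/k$. This gives
\[
\Bigl(\frac{d_+^{p'}+d_-^{p'}}2\Bigr)^{2/p'}\le\Pi(u)+\frac\delta k\Bigl(\Pi(u)-\sqrt{\Delta(u)}\Bigr)=:R_\varepsilon(u).
\]
The polynomial $\Delta$ has degree at most two. It is nonnegative on $[0,1-b^2]$, where it equals $d_+^2d_-^2$, and outside this interval, where $u(1-b^2-u)\le0$. Hence $\sqrt\Delta$ is convex on $\mathbb R$, and $R_\varepsilon$ is concave. Its tangent line at $u=0$ and \eqref{eq:c3} give
\[
R_\varepsilon(u)\le P_\varepsilon+um\Bigl(1-4s\sin^2t+k\,\frac{2(1-b^2)\sin^2t}{P_\varepsilon}\Bigr).
\]
By H\"older's inequality with exponents $1/s$ and $1/\delta$,
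\[
N_{A,B}(t)^2\le(\E_\varepsilon R_\varepsilon^s)^{1/s}\le\E_\varepsilon\bigl[(Y/P_\varepsilon)^\delta R_\varepsilon\bigr].
\]
Also $\E_\varepsilon[(Y/P_\varepsilon)^\delta P_\varepsilon]=Y$. The shift $t\mapsto t+\pi$ exchanges $P_{+1}$ and $P_{-1}$ and preserves $Y$ and $\sin^2t$. Averaging over $t$ therefore yields
\[
\E_tN_{A,B}^2\le\E_tY+um\bigl(\E_tW(1+kZ)-4s\,\E_tW\sin^2t\bigr).
\]
Jensen's inequality gives $\E_\varepsilon(Y/P_\varepsilon)^\delta\ge1$, so $4s\,\E_tW\sin^2t\ge2s=p$. By Lemma~\ref{lem:imag} the coefficient of $u$ is nonpositive, and Lemma~\ref{lem:real} finishes the proof.
\end{proof}

\subsubsection{Bounds for $Y$ and a factorization of $P$}

\begin{lemma}[Oscillation of $Y$]\label{lem:Y}
For $0\le b\le 1$ and all $t$,
\[
0\le Y-1-\frac{k^2b^2}s\le3\delta b^2,\qquad Y\le1+\frac{b^2}s .
\]
If $b^2\le s$, then also $Y\le1+b^2$.
\end{lemma}

\begin{proof}
Let $L=1+b^2|c|^2$ and $\xi=2bc_1/L\in[-1,1]$, so that $P_\varepsilon=L(1+\varepsilon\xi)$. Clearly $Y\le L\le1+b^2/s$.

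Write $|1+\varepsilon bc|=a_0+\varepsilon a_1$. Then $a_0^2+a_1^2=L$, $a_0a_1=bc_1$ and $a_0\ge1$. The reverse form of \eqref{eq:Bonami} and \eqref{eq:c3} give
\[
Y\ge L-2\delta a_1^2\ge L-2\delta b^2c_1^2\ge1+\frac{k^2b^2}s .
\]

For the upper bound, the binomial series gives $(1-a)^s\ge1-sa-\delta a^2$ on $[0,1]$. Since $3\delta^2\le s$, we obtain
\[
\E_\varepsilon(1+\varepsilon\xi)^s\le1-\frac{s\delta}2\xi^2-\frac{s\delta}{12}\xi^4\le\Bigl(1-\frac{\delta\xi^2}2\Bigr)^s .
\]
Using \eqref{eq:c3} and $c_1^2\le1/s$, we conclude that
\[
Y\le L-\frac{2\delta b^2c_1^2}L
=1+\frac{k^2b^2}s+\delta b^2c_1^2\Bigl(4s-\frac2L\Bigr)
\le1+\frac{k^2b^2}s+\delta b^2\Bigl(4-\frac2{s+b^2}\Bigr).
\]
The last bracket is at most $3$. If $b^2\le s$ it is at most $4-1/s$, and $k^2/s+\delta(4-1/s)=1$.
\end{proof}

Let $\tau\ge0$ be the smallest root of $\tau=\sqrt s\,b\,(1+m\tau^2)$, and put $v=\tau^2$ and $\eta=mv$. Then
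\begin{equation}\label{eq:eta}
v=sb^2(1+\eta)^2,\qquad \eta=\delta b^2(1+\eta)^2,\qquad \eta\le3-2\sqrt2<0.172 .
\end{equation}
The last bound holds because $\delta b^2\le1/8$. Moreover, $\tau\le1$ exactly when $b^2\le s$. With $w=e^{it}$, formula \eqref{eq:c2} gives
\[
1+bc=\frac{(1+\tau w)(1+m\tau\bar w)}{1+\eta}.
\]
Therefore
\begin{equation}\label{eq:factor}
P=\varrho\,|Q(\theta w)|^2,\qquad Q(z)=(1+\alpha z)(1+\gamma z),
\end{equation}
with the following parameters:
\[
\begin{array}{lllll}
\text{Case 1, } b^2\le s:&\varrho=(1+\eta)^{-2},&\theta=\tau,&\alpha=1,&\gamma=m;\\[2pt]
\text{Case 2, } b^2>s:&\varrho=sb^2,&\theta=1,&\alpha=1/\tau,&\gamma=m\tau .
\end{array}
\]
In both cases $0<\gamma<\alpha\le1$, $\alpha\gamma=m$, $\theta\le1$, $\varrho\theta^2=sb^2$ and $\varrho\ge s^2$. In particular $\alpha+\gamma\le1/s$ and $\alpha-\gamma\le k/s$. Finally, $s(\alpha+\gamma)^2$ equals $1/s$ in Case~1 and $1/b^2$ in Case~2, so it lies in $[1,2]$.

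\subsubsection{Proof of Lemma~\ref{lem:real}}

Write $Q(z)^s=\sum_jg_jz^j$, so that $g_0=1$ and $g_1=s(\alpha+\gamma)$. By \eqref{eq:factor} and Parseval's identity,
\begin{equation}\label{eq:parseval}
\E_tY^s=\E_tP^s=\varrho^s(1+g_1^2\theta^2)+\varrho^s\sum_{j\ge2}g_j^2\theta^{2j}.
\end{equation}

\smallskip\noindent\emph{Step 1: the terms with $j\ge2$.}
Since $Q''=2m$ and $(Q')^2=(\alpha-\gamma)^2+4mQ$,
\begin{equation}\label{eq:second}
(Q^s)''=\delta\bigl(2k\,Q^{-\delta}-s(\alpha-\gamma)^2Q^{-1-\delta}\bigr).
\end{equation}
At $z=0$ this gives $g_2=\frac\delta2\bigl(2-s(\alpha+\gamma)^2\bigr)\in[0,\delta/2]$.

Let $a_j$ and $\tilde a_j$ be the Taylor coefficients of $Q(-z)^{-\delta}$ and $Q(-z)^{-1-\delta}$. They are nonnegative. We have
\[
Q(-z)^{-\delta}=\exp\Bigl(\delta\sum_{j\ge1}\frac{\alpha^j+\gamma^j}jz^j\Bigr),\qquad \delta(\alpha^j+\gamma^j)\le m .
\]
Hence $a_j\le(m)_j/j!$, where $(m)_j=m(m+1)\cdots(m+j-1)$. The coefficients of $1/Q(-z)$ are at most $1/(\alpha-\gamma)$, so
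\[
(\alpha-\gamma)\tilde a_j\le\sum_{l\le j}a_l\le\frac{(1+m)_j}{j!}=:\beta_j .
\]
For $j\ge1$ we also have $2a_j\le2m\le\beta_j$. Thus $2ka_j$ and $s(\alpha-\gamma)^2\tilde a_j$ both lie in $[0,k\beta_j]$, and \eqref{eq:second} gives
\[
|g_{j+2}|\le\frac{\delta k\beta_j}{(j+1)(j+2)},\qquad j\ge1 .
\]
Now $\beta_1=1/s$, and $(\beta_j/\beta_{j-1})^2\le(1+\frac1{7j})^2\le\frac{2j+3}{2j+1}$ for $j\ge2$. It follows that $\beta_j^2\le(2j+3)/(5s^2)$. The series $\sum_{j\ge1}\frac{2j+3}{(j+1)^2(j+2)^2}$ telescopes to $\frac14$, whence
\[
\sum_{j\ge2}g_j^2\le\delta^2\Bigl(\frac14+\frac{(1-m)^2}{20}\Bigr)\le\frac3{10}\delta^2\Bigl(1-\frac m4\Bigr).
\]
On the other hand, $\varrho^s\theta^4=s^2\varrho^{s-2}b^4\le(1+m)^{2\delta}b^4\le(1+m/4)b^4$. Therefore
\begin{equation}\label{eq:tail}
\varrho^s\sum_{j\ge2}g_j^2\theta^{2j}\le\frac3{10}\delta^2b^4 .
\end{equation}

\smallskip\noindent\emph{Step 2: the first two terms.}
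We claim that
\begin{equation}\label{eq:head0}
\varrho^s(1+g_1^2\theta^2)\le(1+\eta)^{-p}(1+v).
\end{equation}
In Case~1 this is an equality. In Case~2 we have $1<v<2$, and the left side is $(1+\eta)^{-p}\varphi(v)$, where
\[
\varphi(v)=s^2v^{-\delta}+(1+2s\delta)v^s+\delta^2v^{1+s}.
\]
Here $\varphi(1)=2$, $\varphi'(1)=1$, and
\[
\varphi''(v)=s\delta\,v^{-2-\delta}(v-1)\bigl(\delta(1+s)v-s(1+\delta)\bigr)\le0\qquad(1\le v\le2).
\]
So $\varphi(v)\le1+v$, which proves \eqref{eq:head0}.

Next let $H(y)=(1+y)^p+\frac km\,y(1+y)^{-2\delta}$ for $0\le y\le1$. Then $H(0)=1$, $H'(0)=1/m$, and
\[
H''(y)=-2sk\,\frac{1-(1+2\delta)y-y^2}{(1+y)^{2+2\delta}}\ge-\frac{2sk}{(1+y)^3}.
\]
Integrating twice gives $1+v\le H(\eta)+sk\eta^2/(1+\eta)$. By \eqref{eq:eta} and \eqref{eq:head0},
\begin{equation}\label{eq:head}
\varrho^s(1+g_1^2\theta^2)\le1+skb^2+sk\delta^2b^4(1+\eta)^{1+2\delta}
\le1+skb^2+sk\delta^2b^4\Bigl(1+\frac{b^2}4\Bigr).
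\end{equation}
The last step uses $\eta\le0.18\,b^2$ and $(1+\eta)^{5/4}\le1+1.3\,\eta$.

\smallskip\noindent\emph{Step 3: conclusion.}
By Lemma~\ref{lem:Y}, $Y\ge1$ and $\operatorname{Var}Y\le\frac94\delta^2b^4$. Taylor's formula for $y^s$ at $\E_tY$ gives
\[
(\E_tY)^s\le\E_tY^s+\frac{s\delta}2\operatorname{Var}Y .
\]
Combining this with \eqref{eq:parseval}, \eqref{eq:tail} and \eqref{eq:head}, we get
\[
(\E_tY)^s\le1+skb^2+sk\delta\,b^4\Bigl(\delta+\frac{3\delta}{10sk}+\frac{9\delta^2}{8k}+\frac{\delta b^2}4\Bigr).
\]
All the coefficients $\binom p{2j}$ are nonnegative, with $\binom p2=sk$, $\binom p4=sk\delta(1+2\delta)/6$ and $\binom p6\ge\frac15\binom p4$. Hence
\[
\E_\varepsilon(1+\varepsilon b)^p\ge1+skb^2+sk\delta\,b^4\Bigl(\frac{1+2\delta}6+\frac{b^2}{30}\Bigr).
\]
The lemma follows, because $\delta/4<1/30$ and
\[
\frac{2\delta}3+\frac{3\delta}{10sk}+\frac{9\delta^2}{8k}\le\frac1{12}+\frac2{35}+\frac3{128}<\frac16 .\tag*{\qed}
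\]

\subsubsection{Proof of Lemma~\ref{lem:imag}}

By Parseval's identity and Gauss's summation formula, for $0\le a\le1$,
\begin{equation}\label{eq:kappa}
\E_t|1+aw|^{-1/2}\le\sum_{j\ge0}\Bigl(\frac{(1/4)_j}{j!}\Bigr)^2=\frac{\Gamma(1/2)}{\Gamma(3/4)^2}=:\kappa=1.1803\ldots
\end{equation}

\smallskip\noindent\emph{Case 1: $b^2\le s$.}
Here $0\le v\le1$. Put
\[
D=|1+\tau w|^2|1+m\tau w|^2=(1+\eta)^2P,\qquad
I_0=\E_tD^{-\delta},\qquad I_1=\E_t\bigl[2\sin^2t\,D^{-1-\delta}\bigr].
\]
Lemma~\ref{lem:Y} and \eqref{eq:eta} give
\begin{align*}
(1+\eta)^2Y&\le(1+mv)^2+v/s\le1+\tfrac{10}7v+\tfrac1{49}v^2\le(1+0.18v)^8,\\
(1+\eta)^2(1-b^2)&=(1+mv)^2-v/s\le1-\tfrac67v+\tfrac1{49}v^2 .
\end{align*}
Thus $W\le(1+0.18v)D^{-\delta}$. Multiplying out, we find
\begin{equation}\label{eq:WZ}
\E_tW\le(1+0.18v)I_0,\qquad \E_tWZ\le(1-0.677v-0.13v^2)I_1 .
\end{equation}

We claim that $I_0$ and $I_1$ are power series in $v$ whose coefficients are nonnegative and nondecreasing in $\delta$. To see this, replace $t$ by $t+\pi$. By Parseval's identity, the coefficients of $I_0$ are the squares of the Taylor coefficients of $\exp\bigl(\delta\sum_{j\ge1}(1+m^j)z^j/j\bigr)$. For $I_1$, put $\nu=1+\delta$ and expand both factors of $D^{-\nu}$ in Gegenbauer polynomials:
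\[
|1-\tau w|^{-2\nu}=\sum_{l\ge0}C_l^\nu(\cos t)\tau^l,\qquad
C_l^\nu=\sum_{0\le j\le l/2}\frac{(l-2j+1)(\nu-1)_j(\nu)_{l-j}}{j!\,(l-j+1)!}\,C^1_{l-2j}.
\]
The second identity is Gegenbauer's connection formula \cite[Section~7.1]{AAR}. Its coefficients are nonnegative and nondecreasing in $\nu\ge1$, and the functions $C_l^1(\cos t)$ are orthonormal for the weight $2\sin^2t$. This proves the claim.

It is therefore enough to bound $I_0$ and $I_1$ for $\delta=\frac18$ and $m=\frac17$. Both constant terms equal $1$. The coefficients of $v$ are, respectively,
\[
m^2<0.021\qquad\text{and}\qquad\tfrac12\nu(\nu-1)(1+m^2)+\nu^2m<0.253 .
\]
Both integrals are continuous at $v=1$ by dominated convergence, since $|1+\tau w|^2\ge\tau|1+w|^2$. At $v=1$ we use $|1+w/7|\ge6/7$, the identity $2\sin^2t/|1+w|^2=1-\cos t$, Cauchy--Schwarz and \eqref{eq:kappa} to obtain
\[
I_0\le(7/6)^{1/4}\sqrt\kappa<1.13,\qquad I_1\le(7/6)^{9/4}\sqrt{3\kappa/2}<1.89 .
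\]
Since the coefficients are nonnegative, for $0\le v\le1$ it follows that
\[
I_0\le1+0.021v+0.109v^2,\qquad I_1\le1+0.253v+0.637v^2 .
\]
Substituting into \eqref{eq:WZ} and using $1/k\le4/3$ gives
\begin{align*}
(\E_tW-1)/k&\le0.268v+0.151v^2+0.027v^3,\\
\E_tWZ&\le1-0.424v+0.336v^2-0.464v^3 .
\end{align*}
The right sides add up to $1-v(0.156-0.487v+0.437v^2)$. This is at most $1$, because the quadratic has negative discriminant. Hence $\E_tW+k\,\E_tWZ\le1+k=p$.

\smallskip\noindent\emph{Case 2: $b^2>s$.}
Here $\gamma=\sqrt{m\eta}<0.157$, so $s^2(1-\gamma)^2>0.54$. By \eqref{eq:factor},
\[
P\ge0.54\,\frac{b^2}s\,|1+\alpha w|^2 .
\]
Lemma~\ref{lem:Y} gives $Y\le2b^2/s$. By Jensen's inequality and \eqref{eq:kappa},
\[
\E_tW\le(2/0.54)^{1/8}\sqrt\kappa<1.28 .
\]
Since $|1+\alpha w|\ge|\sin t|$, $1-b^2\le\delta$ and $k\delta\le3/32$, we have $kZ\le2k\delta/0.54<0.35$. Therefore
\[
\E_tW(1+kZ)<1.28\cdot1.35<\frac74\le p .
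\]
This proves Lemma~\ref{lem:imag} and completes the proof of Theorem~\ref{bilinear}.\qed

\begin{remark}\label{rem:limit}
Some restriction on $p$ is inherent in this argument. For $1<p<2$ and real $b\to0$, Taylor expansion gives
\[
\E_tN_{1,b}^2-\bigl(\E_\varepsilon|1+\varepsilon b|^p\bigr)^{2/p}
=k\delta\Bigl(\frac{3s-1}{4s^2}-\frac{2s}3\Bigr)b^4+O(b^6).
\]
So Lemma~\ref{lem:two} fails for $1<p\le8/5$. At $p=1$, Theorem~\ref{bilinear} itself fails for $f=1+x_1$ and $g=1$. Neither example contradicts \eqref{eq:main}, which we expect to hold for all $1\le p\le2$. It cannot hold for $p<1$, since the chaos $\prod_{j\le d}(x_{2j-1}+x_{2j})$ then gives $\mathcal B(p)\ge2^{1/p-1/2}>\sqrt{2/p}$.
\end{remark}

\end{document}
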